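# THE EXACT $L^2$ ORDER OF APPROXIMATION BY ZONAL NETWORKS FOR SPHERICAL FUNCTIONS OF FEW COORDINATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a zonal function network with $n$ neurons on $\mathbb S^d$ can gain when the target depends on only $k$ coordinates, $1\le k\le d-1$. For such targets in the Sobolev ball of smoothness $r$ in $L^p$, $2\le p\le\infty$, the worst-case $L^2$ error, minimized over all activation functions, has the exact order $n^{-2r/(d+k)}$. The lower bound allows free centres and unrestricted output weights. An explicit linear operator attains it for the Gaussian and the Poisson kernel, among others. For $p=\infty$, the same order holds in the uniform norm up to a logarithmic factor. If the Fourier–Legendre coefficients of the activation are comparable to a power of the degree, the error is at least of order $n^{-r/d}$, even for $k=1$.

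2020 *Mathematics subject classification*: 41A25, 41A46.

*Keywords and phrases*: neural networks, zonal function, symmetry, lower bound, optimal activation.

## 1. Introduction

A zonal function network on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ has one hidden layer, unit input weights and no biases:

$$g(x)=\sum_{i=1}^n c_i\,\phi(\omega_i\cdot x),\qquad c_i\in\mathbb R,\quad \omega_i\in\mathbb S^d. \tag{1.1}$$

Here $\phi:[-1,1]\to\mathbb R$ is the activation function. We write $\Phi_{\phi,n}$ for the set of networks (1.1).

Mhaskar, Narcowich and Ward [12] obtained the order $n^{-r/d}$ on Sobolev classes of smoothness $r$ for suitable $\phi$. Li, Mao and Xu [9] recently refined this for analytic activations. Lin [10] proved lower bounds for free centres that match this order up to a logarithm. On $\mathbb S^2$, Chen and Cao [4] built networks from a de la Vallée-Poussin operator and quadrature. They also used Maiorov's counting method [11] to give the lower bound $Cn^{-1/4}$ on the unit ball of $C(\mathbb S^2)$ for every $\phi$, and they left the optimal choice of activation for later study.

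A natural test of an activation is how well its networks imitate one neuron $\psi(x_1)$ with another activation, or more generally a function of $x_1,\dots,x_k$. Other models respond to such symmetry in opposite ways. For certain deep networks on $\mathbb S^d$, Chen, Ye and Zhang [3] showed that axial symmetry removes $d$ from the exponent. On the disc, Oskolkov [13] showed that free ridge functions approximate radial functions in $L^2$ essentially no better than polynomials do. For (1.1), we know of no earlier upper bound on these subclasses better than $n^{-r/d}$. Counting parameters compares $n$ with the dimension $N^k$ of the relevant polynomials of degree $N$, and so points only to the lower bound $n^{-r/k}$.

This paper proves that the best order in $L^2$ is

$$n^{-2r/(d+k)}.$$

Thus the effective dimension is the mean of $d$ and $k$. For zonal targets on $\mathbb S^2$, the order is $n^{-2r/3}$. We first obtain the upper bound from the scheme of [4, 12], using a quadrature formula that resolves only degree $\sqrt N$ in the redundant directions. We then prove the lower bound for all activations at once. It starts from the classical fact that the moment matrix of an $n$-point measure has rank at most $n$, which also underlies lower bounds for quadrature (see [6, Proposition 2.1]). To handle arbitrary activations we rescale this matrix, in the spirit of Sinkhorn [14] and Forster [8]. The main point is that a *monotone* scaling suffices, and that its Lagrange multipliers supply the hard target.

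## 2. Preliminaries

Throughout, $d\ge2$, $1\le k\le d-1$, $r>0$ and $\lambda=(d-1)/2$. Positive constants $C,c$ depend only on $d$ and $r$ unless stated otherwise. The surface measure $\mu$ has mass one, and $(\cdot,\cdot)$ is the inner product of $L^2=L^2(\mu)$.

Let $H_l$ be the space of spherical harmonics of degree $l$, of dimension $d_l\asymp(l+1)^{2\lambda}$, and let $\Pi_N=\bigoplus_{l\le N}H_l$. The Laplace–Beltrami operator $\Delta$ equals $-\Lambda_l=-l(l+d-1)$ on $H_l$. We write $f_l$ for the projection of $f$ onto $H_l$, and $S_Nf=\sum_{l\le N}f_l$.

Let $P_l$ be the Gegenbauer polynomial of index $\lambda$ with $P_l(1)=1$. Then $d_lP_l(x\cdot x')$ is the reproducing kernel of $H_l$, so $\|Y\|_\infty\le\sqrt{d_l}\,\|Y\|_2$ on $H_l$. The polynomials $Z_l=\sqrt{d_l}\,P_l$ are orthonormal for the distribution of $x_1$. By [15, Section 7.33],

$$|Z_l(t)|\le C(1-t^2)^{-\lambda/2},\qquad\text{and hence}\qquad \|Z_l(x_1)\|_{p_0}\le C,\quad p_0=2+1/d. \tag{2.1}$$

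An *activation* is any $\phi$ with $\phi(x_1)\in L^2$. Put $\hat\phi(l)=(\phi(x_1),P_l(x_1))$, and $w_l=1/\hat\phi(l)$ when $\hat\phi(l)\ne0$. For the network (1.1), the Funk–Hecke formula gives

$$(g,Y)=\hat\phi(l)\sum_{i=1}^nc_iY(\omega_i),\qquad Y\in H_l. \tag{2.2}$$

Set $\Gamma_{ab}^l=d_ad_b\int (P_aP_bP_l)(x_1)\,d\mu$. By Dougall's formula [1, Theorem 6.8.2], this vanishes unless $s=(a+b+l)/2$ is an integer with $s\ge\max(a,b,l)$. In that case

$$\Gamma_{ab}^l=\frac{(a+\lambda)(b+\lambda)(l+\lambda)}{\lambda^2(s+\lambda)\,d_l}\,\frac{(2\lambda)_s}{(\lambda)_s}\,\frac{(\lambda)_{s-a}\,(\lambda)_{s-b}\,(\lambda)_{s-l}}{(s-a)!\,(s-b)!\,(s-l)!}. \tag{2.3}$$

Let $V_Nf=\sum_l\chi(l/N)f_l$ be the de la Vallée-Poussin operator, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Let $E_N(f)_p$ be the $L^p$ distance from $f$ to $\Pi_N$. We use the following standard estimates, valid for $1\le p\le\infty$ [5, 7]:

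- $\|V_Nf\|_p\le C\|f\|_p$ and $\|f-V_Nf\|_p\le CE_N(f)_p$;
- $E_N(f)_p\le CN^{-r}\|(-\Delta)^{r/2}f\|_p$ (Jackson);
- $\|(-\Delta)^{r/2}f\|_p\le CN^r\|f\|_p$ for $f\in\Pi_N$ (Bernstein).

Write $x=(y,z)$ with $y\in\mathbb R^k$, and define

$$\mathbb M^r_{p,k}=\{f\mid f\text{ depends only on }y,\ \|f\|_p+\|(-\Delta)^{r/2}f\|_p\le1\},$$

$$\operatorname{dist}(\mathbb M,\Phi,L^q)=\sup_{f\in\mathbb M}\,\inf_{g\in\Phi}\|f-g\|_q .$$

If $f$ depends only on $y$, then each $f_l$ is a polynomial in $y$ of degree at most $l$.

Put $z=|z|\eta$ with $\eta\in\mathbb S^{d-k}$. Then $\mu$ is the product of a measure $\mu_k(dy)$ on the ball and the normalized measure $\sigma(d\eta)$. Moreover $\Delta=\mathcal D+|z|^{-2}\Delta'$, where $\mathcal D$ acts in $y$ and $\Delta'$ is the Laplace–Beltrami operator in $\eta$. We call the harmonic degree $\nu$ in $\eta$ the *azimuthal degree*.

Let $\Omega$ equal $\Delta'$ on functions even in $\eta$, and $\Delta'+d-k$ on functions odd in $\eta$. It preserves each $H_l$. In azimuthal degree $\nu$ it is a scalar of modulus at least $\nu^2-1$.

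Finally, let $\mathcal T_l\subset L^2$ be spanned by the functions

$$U(y)\varphi(\eta)\quad(\deg U\le l,\ \varphi\text{ even}),\qquad |z|U(y)\varphi(\eta)\quad(\deg U\le l-1,\ \varphi\text{ odd}),$$

where $U$ is a polynomial and $\varphi\in L^2(\sigma)$. Put $\mathcal T_l=\{0\}$ for $l<0$. Since $|z|^2=1-|y|^2$, we have $\Pi_l\subset\mathcal T_l$ and $\Pi_a\cdot\mathcal T_l\subset\mathcal T_{a+l}$.

The next lemma produces the scale $\sqrt N$ in both of our bounds.

**Lemma 2.1.** *For $v\in\Pi_B$ and integers $J\ge0$, $K\ge1$, the $L^2$ distance from $\Omega^Kv$ to $\mathcal T_{B-J-1}$ is at most $\{2(2B+d)(J+2K)\}^K\|v\|_2$.*

**Proof.** Let $\mathcal L$ equal $-\mathcal D$ on functions even in $\eta$, and $-\mathcal D+(d-k)|z|^{-2}$ on odd ones. It does not act on the factor $\varphi$, and for $\varphi=1$ and $\varphi=\eta_1$ it coincides with $-\Delta$. For these two choices of $\varphi$, the functions displayed above are exactly the elements of $\Pi_l$ with angular factor $\varphi$. Hence $\mathcal L=\Lambda_l$ on $\mathcal T_l\ominus\mathcal T_{l-1}$. By the definitions,

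$$\Omega v=|z|^2\{(\mathcal L-\Lambda_B)v+(\Delta+\Lambda_B)v\}.$$

Let $e_J$ denote the distance to $\mathcal T_{B-J-1}$, so that $e_J(|z|^2h)\le e_{J+2}(h)$. Let $\tilde v$ be the part of $(\Delta+\Lambda_B)v$ of degrees at least $B-J-2$. In these degrees $|\Lambda_l-\Lambda_B|\le(2B+d)(J+2)$. Therefore

$$e_J(\Omega v)\le(2B+d)(J+2)\,e_{J+2}(v)+e_{J+2}(\tilde v),\qquad\|\tilde v\|_2\le(2B+d)(J+2)\|v\|_2.$$

The map $v\mapsto\tilde v$ commutes with $\Omega$. Apply the first inequality to $\Omega^{K-1}v$ and use induction on $K$, starting from $e_J(v)\le\|v\|_2$. □

## 3. The estimates of approximation errors

For the construction, suppose that $\phi\in C[-1,1]$ and that, for some $C_0$ and $0<\theta<1$,

$$0<|\hat\phi(l+j)|\le C_0\,\theta^j\,|\hat\phi(l)|\qquad(l,j\ge0). \tag{3.1}$$

This holds for the Gaussians $\phi(t)=e^{\alpha t}$, $\alpha>0$. It also holds whenever $|\hat\phi(l)|\asymp(l+1)^\alpha\rho^{-l}$ with $\rho>1$, as for the Poisson kernel.

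Let $M,N$ be positive integers with $\sqrt N\le M\le N$. By Tchakaloff's theorem, $\mu_k$ has a positive quadrature formula $(y_i,\alpha_i)$ of degree $6N$ with at most $CN^k$ nodes. Likewise $\sigma$ has a positive formula $(\eta_j,\alpha'_j)$ of degree $M$ with at most $CM^{d-k}$ nodes, which we make invariant under $\eta\mapsto-\eta$. If $d-k=1$, we take $2M$ equally spaced points. Then

$$\Big|\sum_j\alpha'_j\psi(\eta_j)-\int\psi\,d\sigma\Big|\le CM^{-2K}\|(\Delta')^K\psi\|_{L^2(\sigma)}\qquad(K\ge d), \tag{3.2}$$

with $C$ independent of $K$. Indeed, positive formulas of degree $M$ have worst-case error $O(M^{-s})$ in the Sobolev space $H^s(\mathbb S^{d-k})$ for $s>(d-k)/2$ [2]. On the circle this follows directly from Fourier series. This gives $K=d$. For larger $K$, apply that case to the part of $\psi$ of degrees above $M$.

Put $\omega_{ij}=(y_i,\sqrt{1-|y_i|^2}\,\eta_j)$. For a polynomial $P\in\Pi_{2N}$ and a function $f$, both depending only on $y$, define

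$$TP(x)=\sum_{i,j}\alpha_i\alpha_j'\Big(\sum_{l\le2N}w_l\,(P)_l(y_i)\Big)\phi(\omega_{ij}\cdot x),\qquad T_{N,M}f=T(V_Nf),$$

where $(P)_l$ is the projection of $P$ onto $H_l$. This network has at most $CN^kM^{d-k}$ neurons.

**Theorem 3.1.** *Let $\phi$ satisfy (3.1), and let $\sqrt N\le M\le N$. Then*

$$\|f-T_{N,M}f\|_2\le CN^{-r}\qquad(f\in\mathbb M^r_{2,k}). \tag{3.3}$$

*If $2\le q\le\infty$ and $f\in L^q$ depends only on $y$, then*

$$\|f-T_{N,M}f\|_q\le C\big(E_N(f)_q+N^{d/2}e^{-cM^2/N}\|f\|_2\big). \tag{3.4}$$

*Here the constants also depend on $C_0$ and $\theta$.*

**Proof.** Let $P\in H_L$ depend only on $y$, with $L\le2N$ and $\|P\|_2=1$. We estimate the harmonic components of $TP-P$. This function is even in $z$, so it suffices to test it against $Y\in H_l$ that are even in $z$. By (2.2),

$$(TP,Y)=\frac{\hat\phi(l)}{\hat\phi(L)}\sum_{i,j}\alpha_i\alpha'_jP(y_i)Y(\omega_{ij}).$$

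For $l>4N$ this gives $\|(TP)_l\|_2\le C_0\theta^{l-L}\sqrt{d_Ld_l}$. Hence

$$\sum_{l>4N}\|(TP-P)_l\|_\infty\le C\theta^N. \tag{3.5}$$

Now let $l\le4N$. For fixed $\eta$, the function $Y$ is a polynomial in $y$ of degree at most $l$. The formula in $y$ is therefore exact, and

$$(TP-P,Y)=\frac{\hat\phi(l)}{\hat\phi(L)}\Big(\sum_j\alpha'_j\psi(\eta_j)-\int\psi\,d\sigma\Big),\qquad\psi(\eta)=\int P\,Y\,d\mu_k(y).$$

Here we used that $\int\psi\,d\sigma=(P,Y)$ vanishes unless $l=L$.

Since $P$ is orthogonal to the polynomials in $y$ of degree below $L$, we have $\psi=0$ for $l<L$. For the same reason, in $(\Delta')^K\psi=\int P\,\Omega^KY\,d\mu_k$ we may subtract from $\Omega^KY$ its projection onto $\mathcal T_{L-1}$, which is even in $\eta$. The Cauchy–Schwarz inequality, Lemma 2.1 and (3.2) now give, for $l=L+J\le4N$ and $K\ge d$,

$$\|(TP-P)_{L+J}\|_2\le C\theta^J\Big(\frac{2(2l+d)(J+2K)}{M^2}\Big)^K. \tag{3.6}$$

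To prove (3.3), fix an integer $K\ge\max(d,r)$. The right side of (3.6) is at most $C\theta^J(J+1)^{2K}((L+1)/N)^K$. Apply this to the components of $V_Nf$. For fixed $J$, the errors from different $L$ are orthogonal. Summing over $J$ and using (3.5), we get

$$\|T_{N,M}f-V_Nf\|_2\le C\Big(\sum_{L\le2N}\Big(\frac{L+1}N\Big)^{2K}\|f_L\|_2^2\Big)^{1/2}+C\sqrt N\,\theta^N\le CN^{-r}.$$

Jackson's inequality completes the proof of (3.3).

For (3.4), note that $\theta^{J/2}(J+2K)^K\le(CK)^K$. So the right side of (3.6) is at most $C\theta^{J/2}(C_1NK/M^2)^K$, with $C,C_1$ independent of $K$. Taking $K=\max\{d,\lfloor M^2/(eC_1N)\rfloor\}$ makes it at most $C\theta^{J/2}e^{-cM^2/N}$. Passing to the uniform norm costs a factor $CN^\lambda$, and $\sum_{L\le2N}\|f_L\|_2\le C\sqrt N\|f\|_2$. Together with (3.5) and $M^2/N\le N$, this proves (3.4). □

We turn to the lower bound, for which (3.1) is not assumed. Fix an integer $L\ge40d$, and set

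$$I=\{a\in\mathbb Z\mid L/4\le a\le3L/4\},\qquad I'=\{a\in I\mid a>2L/3\},\qquad\mathcal H=\bigoplus_{a\in I}H_a.$$

Let $\gamma_j=(j+1)^{\lambda-1}$ for even $j\ge0$, and $\gamma_j=0$ for all other integers $j$. Formula (2.3) shows that

$$\Gamma_{ab}^l\asymp L^\lambda\gamma_{a+b-l}\qquad(a,b\in I,\ l\ge L), \tag{3.7}$$

because $s$, $s-a$ and $s-b$ are comparable to $L$ in every nonzero case.

We need three lemmas. The first two are proved in the Appendix.

**Lemma 3.2.** *Let $w_l$, $L\le l\le3L/2$, be nonzero real numbers. There are a positive nonincreasing sequence $(u_a)_{a\in I}$ and numbers $\beta_l\ge0$, $L\le l\le3L/2$, with sum one, such that:*

(i) *the sums $s_l=\sum_{a,b\in I}u_au_b\gamma_{a+b-l}$ are nonincreasing for $l\ge L$, and $w_l^2s_l\le|I'|$ for $L\le l\le 3L/2$, with equality if $\beta_l>0$;*

(ii) $w_L^2\max_au_a^2\le CL^{-\lambda}$;

(iii) $\rho_a:=\sum_l\beta_lw_l^2\sum_{b\in I}u_au_b\gamma_{a+b-l}\le1$ *for every $a\in I$.*

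For a unit vector $\xi\in\mathbb R^k\times\{0\}$, we may use the splitting of Section 2 with the single coordinate $t=\xi\cdot x$ in place of $y$. Denote the resulting objects by $\Omega_\xi$ and $\mathcal T^\xi_l$. The letter $z$ keeps its original meaning. Given $m\ge1$, put

$$\|h\|_{\xi,K}^2=\sum_\nu(1+\nu/m)^{2K}\|h^{(\nu)}\|_2^2,$$

where $h^{(\nu)}$ is the part of $h$ of azimuthal degree $\nu$ about $\xi$.

**Lemma 3.3.** *Let $\xi,\xi'\in\mathbb R^k\times\{0\}$ be unit vectors whose angle has sine $\delta>0$. Let $h,h'$ be spherical polynomials with $h_l=0$ for $l<L/5$. Then, for every integer $K\ge0$,*

$$\Big|\int|z|^{4K}hh'\,d\mu\Big|\le C_K\Big(\frac m{L\delta}\Big)^K\|h\|_{\xi,K}\|h'\|_{\xi',K}.$$

Choose $Q\asymp L^{(k-1)/2}$ unit vectors $\xi_1,\dots,\xi_Q\in\mathbb R^k\times\{0\}$ whose mutual angles have sines $\delta_{ii'}\ge L^{-1/2}$. For $k=1$, take $Q=1$. For $l\ge L$, define

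$$G_l(t)=(1-t^2)^dZ_{l+4d}(t),\qquad F_{l,i}(x)=|z|^{2d}G_l(\xi_i\cdot x).$$

By (2.1), $G_l$ is bounded uniformly in $l$. It is orthogonal to the polynomials of degree below $l+2d$. We claim that

$$\|F_{l,i}\|_\infty\le C,\qquad F_{l,i}\perp\Pi_{l-1},\qquad(F_{l,i},Z_l(\xi_i\cdot x))\ge c. \tag{3.8}$$

The first two statements follow from the properties of $G_l$. For the third, the mean of $|z|^{2d}$ over $\{\xi_i\cdot x=t\}$ is a positive constant times $(1-t^2)^d$. The inner product is this constant times the ratio of the leading coefficients of $Z_l$ and $Z_{l+4d}$. That ratio is positive and tends to $2^{-4d}$.

**Lemma 3.4.** *For $l\ge L$, $B\in I$ and $v\in\mathcal H$,*

$$\sum_{i=1}^Q\|S_B(F_{l,i}v)\|_2^2\le C\sum_{a\in I}(a+B-l+1)_+^\lambda\|v_a\|_2^2.$$

**Proof.** Let $A\in I$ satisfy $J=A+B-l\ge0$, and take $m^2=L(J+1)$. Given $v^1,\dots,v^Q\in\Pi_B$, let $h^i$ be the part of $G_l(\xi_i\cdot x)v^i$ with degrees in $[L/5,A+2d]$.

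The product of an element of $\mathcal T^{\xi_i}_{B-J-1}$ and an element of $\Pi_{A+2d}$ lies in $\mathcal T^{\xi_i}_{l+2d-1}$, which is orthogonal to $G_l(\xi_i\cdot x)$. So the bounded map $v^i\mapsto h^i$, extended to $L^2$ by the same formula, annihilates $\mathcal T^{\xi_i}_{B-J-1}$. It also commutes with $\Omega_{\xi_i}$. Lemma 2.1 gives $\|\Omega_{\xi_i}^dh^i\|_2\le Cm^{2d}\|v^i\|_2$, and therefore $\|h^i\|_{\xi_i,d}\le C\|v^i\|_2$.

By Lemma 3.3 and the Cauchy–Schwarz inequality,

$$\Big|\int|z|^{4d}h^ih^{i'}d\mu\Big|\le C\Big(1+\frac{\sqrt L\,\delta_{ii'}}{\sqrt{J+1}}\Big)^{-d}\|v^i\|_2\|v^{i'}\|_2,$$

where $\delta_{ii}=0$. For fixed $i$ and $R\ge1$, at most $CR^{k-1}$ indices $i'$ satisfy $\sqrt L\,\delta_{ii'}\le R$. Since $d>k-1$, Schur's test gives

$$\Big\||z|^{2d}\sum_ih^i\Big\|_2^2\le C(J+1)^{(k-1)/2}\sum_i\|v^i\|_2^2.$$

As $L/4-2d\ge L/5$, the functions $|z|^{2d}\sum_ih^i$ and $\sum_iF_{l,i}v^i$ have the same components in the degrees $[L/4,A]$. By duality, every $v$ with degrees in $[L/4,A]$ satisfies

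$$\sum_i\|S_B(F_{l,i}v)\|_2^2\le C(J+1)^{(k-1)/2}\|v\|_2^2.$$

Now let $v\in\mathcal H$ be arbitrary. By (3.8), its components with $a+B<l$ contribute nothing. Split the others into blocks $v^{[j]}$ according to $2^j\le a+B-l+1<2^{j+1}$. The left side in the lemma is then at most

$$C\Big(\sum_{j\ge0}2^{j(k-1)/4}\|v^{[j]}\|_2\Big)^2\le C\sum_{j\ge0}2^{j\lambda}\|v^{[j]}\|_2^2,$$

because $\lambda>(k-1)/2$. □

Now let $\phi$ be any activation and let $N\ge40d$. Write $\mathcal E(f)=\inf_{g\in\Phi_{\phi,n}}\|f-g\|_2$. We shall show that, for $n\le cN^{(d+k)/2}$, there is a possibly random $f\in\Pi_{5N}$, depending only on $y$, with

$$\mathbb E\|f\|_{p_0}^{p_0}\le C,\qquad\mathbb E\,\mathcal E(f)^2\ge c. \tag{3.9}$$

We shall use the truncation $f^\tau=f\,\mathbf 1_{\{|f|\le\tau\}}$, which satisfies

$$\|f-f^\tau\|_2^2\le\tau^{-1/d}\|f\|_{p_0}^{p_0}. \tag{3.10}$$

If $\hat\phi(l)=0$ for some $l\le5N$, then $f=Z_l(x_1)$ is orthogonal to every network, and (3.9) holds. Otherwise, for $B\le5N$, put

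$$W_BF=\sum_{l\le B}w_lF_l,\qquad w^*(B)=\max_{l\le B}|w_l|.$$

By (2.2), every $g\in\Phi_{\phi,n}$ satisfies

$$\int(W_Bg)\,vv'\,d\mu=\sum_{i=1}^nc_iv(\omega_i)v'(\omega_i)\qquad\text{whenever }vv'\in\Pi_B. \tag{3.11}$$

The bilinear form on the right has rank at most $n$. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm HS}$ are the Hilbert–Schmidt inner product and norm.

*Case 1: $w^*(3N)\le C_2w^*(N)$.* Here $C_2\ge1$ is fixed; the value $C_2=1$ suffices for (3.9). Choose $l\le N$ with $|w_l|=w^*(N)$, and let $f=Z_l(x_1)$.

Define $\mathcal B_0(F):\Pi_N\to\Pi_{2N}$ by $v\mapsto S_{2N}(Fv)$. Its operator norm is at most $\|F\|_\infty$. By the addition formula, $\|\mathcal B_0(F)\|_{\rm HS}^2\le\dim\Pi_N\,\|F\|_2^2$, with equality for $F\in\Pi_N$.

By (2.1) and (3.10), we can fix $\tau=\tau(d)$ with $\|f-f^\tau\|_2\le1/4$. For $g\in\Phi_{\phi,n}$, let $G=w_l^{-1}W_{3N}g$. By (3.11), $\mathcal B_0(G)$ has rank at most $n$. The singular values of $\mathcal B_0(f^\tau)$ are at most $\tau$, so

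$$\|\mathcal B_0(f^\tau-G)\|_{\rm HS}\ge\|\mathcal B_0(f^\tau)\|_{\rm HS}-\tau\sqrt n\ge\tfrac34\sqrt{\dim\Pi_N}-\tau\sqrt n.$$

Since $f-G=w_l^{-1}W_{3N}(f-g)$, we obtain

$$C_2\|f-g\|_2\ge\|f-G\|_2\ge\tfrac12-\tau\sqrt{n/\dim\Pi_N}.$$

Thus $\mathcal E(f)\ge1/(4C_2)$ throughout the larger range $n\le cN^d$.

*Case 2: $w^*(3N)>w^*(N)$.* There is then an $L\in(N,3N]$ with $|w_l|\le|w_L|$ for all $l\le L$. Apply Lemma 3.2 with this $L$. Let $Dv=\sum_{a\in I}\sqrt{u_a}\,v_a$, and define symmetric operators on $\mathcal H$ by

$$\mathcal B(F)v=D(F\cdot Dv),\qquad X(F)=\mathcal B(W_{3L/2}F).$$

By (3.11), $X(g)$ has rank at most $n$ for $g\in\Phi_{\phi,n}$. The kernel of $D^2$ is $\sum_au_ad_aP_a(x\cdot x')$, so the Funk–Hecke formula gives

$$\langle\mathcal B(F),\mathcal B(F')\rangle=\sum_l\kappa_l\,(F_l,F'_l),\qquad\kappa_l=\sum_{a,b\in I}u_au_b\Gamma_{ab}^l. \tag{3.12}$$

Put $H=L^{\lambda+1}$. For $l\ge L$, (3.7) gives $\kappa_l\asymp L^\lambda s_l$. So $w_l^2\kappa_l\le CH$ for $L\le l\le3L/2$, by Lemma 3.2(i). For $l<L$, the addition formula gives $\kappa_l\le\max_a u_a^2\,\dim\mathcal H$, and $\dim\mathcal H\le CL^{2\lambda+1}$. Lemma 3.2(ii) and $|w_l|\le|w_L|$ again give $w_l^2\kappa_l\le CH$. Hence

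$$\|X(F)\|_{\rm HS}\le C\sqrt H\,\|F\|_2\qquad(F\in L^2). \tag{3.13}$$

Take independent uniform signs $\varepsilon_{l,i}$, for $L\le l\le3L/2$ and $1\le i\le Q$. Define the target and a test operator by

$$f=\sum_{l,i}\varepsilon_{l,i}\sqrt{\beta_l/Q}\;Z_l(\xi_i\cdot x),\qquad\widetilde X=\sum_{l,i}\varepsilon_{l,i}A_{l,i},\qquad A_{l,i}=\sqrt{\beta_l/Q}\;w_l\,\mathcal B(F_{l,i}).$$

Then $f\in\Pi_{5N}$ depends only on $y$, and $\mathbb E\|f\|_2^2=1$. Khintchine's inequality, Jensen's inequality and (2.1) give $\mathbb E\|f\|_{p_0}^{p_0}\le C$. By (3.12), (3.8) and Lemma 3.2(i),

$$\mathbb E\langle X(f),\widetilde X\rangle\ge c\sum_l\beta_lw_l^2\kappa_l\ge cH. \tag{3.14}$$

We next show that $\Theta=\sum_{l,i}A_{l,i}^2$ satisfies

$$\operatorname{tr}\Theta\le CH,\qquad\|\Theta\|\le C/Q. \tag{3.15}$$

The function $F_{l,i}$ is bounded and has only degrees at least $l$. Since $s_l$ is nonincreasing, (3.12) gives $\|\mathcal B(F_{l,i})\|_{\rm HS}^2\le CL^\lambda s_l$. With Lemma 3.2(i), this proves the first estimate.

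For the second, put $u_B=0$ for $B>3L/4$. Monotonicity of $u$ gives

$$\|Dh\|_2^2\le\sum_{B\in I}(u_B-u_{B+1})\|S_Bh\|_2^2,$$

with nonnegative coefficients. For $a,B\in I$ and $l\ge L$ we have $l-a\ge L/4$, and so

$$(a+B-l+1)_+^\lambda\le C\sum_{b\in I,\ b\le B}\gamma_{a+b-l}.$$

Apply Lemma 3.4 to $Dv$ and sum over $B$. This yields

$$\sum_i\|\mathcal B(F_{l,i})v\|_2^2\le C\sum_{a,b\in I}u_au_b\gamma_{a+b-l}\|v_a\|_2^2.$$

Therefore $(\Theta v,v)\le CQ^{-1}\sum_a\rho_a\|v_a\|_2^2$, and Lemma 3.2(iii) completes the proof of (3.15).

Symmetric operators satisfy $\operatorname{tr}(AA'AA')\le\operatorname{tr}(A^2A'^2)$. Expanding the powers of $\widetilde X$, as in the noncommutative Khintchine inequality, we get

$$\mathbb E\|\widetilde X\|_{\rm HS}^2=\operatorname{tr}\Theta\le CH,\qquad\mathbb E\operatorname{tr}\widetilde X^4\le3\operatorname{tr}\Theta^2\le CH/Q. \tag{3.16}$$

For $g\in\Phi_{\phi,n}$, the rank bound and Hölder's inequality for singular values give

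$$\langle X(f),\widetilde X\rangle\le\|X(f-g)\|_{\rm HS}\|\widetilde X\|_{\rm HS}+\|X(g)\|_{\rm HS}\,\big(n\operatorname{tr}\widetilde X^4\big)^{1/4}.$$

In computing $\mathcal E(f)$, we need only consider $g$ with $\|g\|_2\le2\|f\|_2$. Use (3.13), take the infimum over such $g$, and then take expectations. By (3.14), (3.16) and the Cauchy–Schwarz inequality,

$$c\le\big(\mathbb E\,\mathcal E(f)^2\big)^{1/2}+\big(n/(HQ)\big)^{1/4}.$$

Since $HQ\asymp N^{(d+k)/2}$, this proves (3.9) in Case 2.

It remains to make the target bounded. Since $V_{5N}f=f$ and $V_{5N}$ is a contraction of $L^2$,

$$\mathcal E(f)\le\mathcal E(V_{5N}f^\tau)+\|f-f^\tau\|_2.$$

By (3.9) and (3.10), for a large constant $\tau$ some realization has $\mathcal E(V_{5N}f^\tau)\ge c$. Also $\|V_{5N}f^\tau\|_\infty\le C\tau$, and $\Phi_{\phi,n}$ is closed under scalar multiplication. After rescaling, we have a function $f^*$ of $y$ alone with

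$$f^*\in\Pi_{10N},\qquad\|f^*\|_\infty\le1,\qquad\mathcal E(f^*)\ge c. \tag{3.17}$$

By Bernstein's inequality, $cN^{-r}f^*\in\mathbb M^r_{\infty,k}$. We can always take $N\asymp n^{2/(d+k)}$. If Case 1 applies for every $N$, we can take $N\asymp n^{1/d}$. This proves the main result.

**Theorem 3.5.** *Let $d\ge2$, $1\le k\le d-1$ and $r>0$. There is a constant $c=c(d,r)>0$ such that, for every activation $\phi$ and every $n\ge1$,*

$$\operatorname{dist}(\mathbb M^r_{\infty,k},\Phi_{\phi,n},L^2)\ge c\,n^{-2r/(d+k)}.$$

*Suppose in addition that no $\hat\phi(l)$ vanishes and that*

$$\max_{l\le3N}\frac1{|\hat\phi(l)|}\le C_2\max_{l\le N}\frac1{|\hat\phi(l)|}\qquad(N\ge1),$$

*as happens when $|\hat\phi(l)|\asymp(l+1)^{-\alpha}$. Then the lower bound improves to $c(d,r,C_2)\,n^{-r/d}$.*

**Corollary 3.6.** *With $d,k,r$ as above and $2\le p\le\infty$,*

$$\inf_\phi\operatorname{dist}(\mathbb M^r_{p,k},\Phi_{\phi,n},L^2)\asymp n^{-2r/(d+k)},$$

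*and every $\phi$ satisfying (3.1) attains this order. For $2<q\le p\le\infty$ and $n\ge2$,*

$$c\,n^{-2r/(d+k)}\le\inf_\phi\operatorname{dist}(\mathbb M^r_{p,k},\Phi_{\phi,n},L^q)\le C\,n^{-2r/(d+k)}(\log n)^{r(d-k)/(d+k)}.$$

**Proof.** The lower bounds follow from Theorem 3.5, since $\mathbb M^r_{\infty,k}\subset\mathbb M^r_{p,k}$ and $\|\cdot\|_2\le\|\cdot\|_q$. For the upper bounds, use (3.3) with $M=\lceil\sqrt N\rceil$, and (3.4) with $M=\lceil C\sqrt{N\log N}\rceil$ for a large constant $C$. In each case take the largest $N$ that the bound $CN^kM^{d-k}\le n$ allows. The zero network covers bounded $n$. □

The polynomials (3.17) also determine the quantity estimated in [4, Theorem 3.3]. For continuous $\phi$, let $b_n$ be the uniform distance of the unit ball of $C(\mathbb S^d)$ from $\Phi_{\phi,n}$. Approximating successive residuals gives $b_{jn}\le b_n^j$, while (3.17) gives $b_{jn}\ge c$ for all $j$. Since $b_n\le1$, it follows that $b_n=1$ for every $n$.

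## 4. Conclusion

For targets depending on $k\le d-1$ coordinates, the best activation removes exactly half of the $d-k$ redundant dimensions from the $L^2$ order. The Gaussian is optimal in this sense, whereas activations with coefficients of exact power order remove none. Three questions remain open here: whether the logarithm for $q>2$ is necessary, what the order is for $q<2$, and what can be achieved with moderate output weights. The last arises because our construction divides by $\hat\phi(l)$, so its weights can be exponentially large or larger.

## Appendix

**Proof of Lemma 3.2.** Extend every positive nonincreasing sequence on $I$ by zero for $a>3L/4$. If $a\in I$ and $l\ge L$, then $l-a\ge L/4$. Consequently

$$\sum_{b\in I}u_b\gamma_{a+b-l}=\sum_{j\ge0}\gamma_ju_{l-a+j}\quad\text{is nondecreasing in }a\text{ and nonincreasing in }l. \tag{A.1}$$

In particular, $s_l$ is nonincreasing.

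Maximize $\sum_{a\in I'}\log u_a$ over these sequences, subject to $w_l^2s_l\le|I'|$ for $L\le l\le3L/2$. Lowering all values on $I\setminus I'$ to the first value on $I'$ preserves the constraints and the objective. So we may assume that $u$ equals its maximum on $I\setminus I'$. The terms with $a,b\in[L/3,2L/3]$ then give

$$s_L\ge cL^{\lambda+1}\max_au_a^2.$$

This proves (ii). It also bounds $u$ above, so a maximizer exists.

In the variables $\log u_a$ the problem is convex, and small constant sequences satisfy the constraints on $s_l$ strictly. Hence there are Lagrange multipliers $\beta_l\ge0$, vanishing unless $w_l^2s_l=|I'|$, such that $u$ maximizes

$$\sum_{a\in I'}\log u_a-\frac12\sum_l\beta_lw_l^2s_l$$

over all positive nonincreasing sequences. This gives (i).

The derivative of this function with respect to $\log u_a$ is $\mathbf 1_{I'}(a)-\rho_a$. Multiplying all $u_a$ by a common factor is admissible. Therefore $|I'|=\sum_a\rho_a=|I'|\sum_l\beta_l$, and the $\beta_l$ have sum one.

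Finally, consider a maximal interval on which $u$ is constant. At its last index $a$, the value $u_a$ may be decreased slightly, so $\rho_a\le\mathbf 1_{I'}(a)\le1$. By (A.1), $\rho$ is nondecreasing on the interval. This proves (iii). □

**Proof of Lemma 3.3.** Necessarily $k\ge2$. Rotate $\mathbb R^k$ so that $\xi=\mathbf e_1$ and $\xi'=\delta_0\mathbf e_1+\delta\mathbf e_2$, where $\delta_0^2+\delta^2=1$. The rotation fields $R_{ij}=x_i\partial_j-x_j\partial_i$ are skew-symmetric and preserve each $H_l$, and $\Delta=\sum_{i<j}R_{ij}^2$.

The fields $R_{ij}$ with $i,j\ge2$ fix $\xi$. For $j\ge3$, the plane rotation field $R'_j=\delta_0R_{2j}-\delta R_{1j}$ fixes $\xi'$. We have

$$\delta R_{1j}=\delta_0R_{2j}-R'_j\quad(j\ge3),\qquad|z|^2R_{12}=\sum_{j>k}x_j(x_2R_{1j}-x_1R_{2j}).$$

Thus each $\delta|z|^2R_{ij}$ is a sum of boundedly many terms $UR$. In each term, $U$ is a quadratic polynomial with bounded coefficients, and $R$ is a plane rotation field fixing $\xi$ or $\xi'$.

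We use two properties of the norms $\|\cdot\|_{\xi,K}$, which hold equally for $\xi'$.

(a) A plane rotation field $R$ fixing $\xi$ preserves the azimuthal degree $\nu$ and has norm at most $\nu$ there. So $\|Rh\|_{\xi,K-1}\le m\|h\|_{\xi,K}$.

(b) The fields $R_{ij}$ and multiplication by a coordinate change $\nu$ by at most one. Since $m\ge1$, multiplication by a fixed polynomial is bounded in $\|\cdot\|_{\xi,K}$, uniformly in $m$. The same holds for $LR_{ij}\Delta^{-1}$ on the degrees at least $L/5$, where its $L^2$ norm is at most $5$.

We argue by induction on $K$. The case $K=0$ is the Cauchy–Schwarz inequality. For $K\ge1$, write

$$h=L^{-1}\sum_{i<j}R_{ij}h_{ij},\qquad h_{ij}=LR_{ij}\Delta^{-1}h.$$

Then $L\delta\int|z|^{4K}hh'\,d\mu$ is a sum of boundedly many integrals $\int|z|^{4K-2}U\,(Rh_{ij})\,h'\,d\mu$. If $R$ fixes $\xi$, write this integral as

$$\int|z|^{4K-4}\,(Rh_{ij})\,(|z|^2Uh')\,d\mu.$$

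If $R$ fixes $\xi'$, integrate by parts to obtain

$$-\int|z|^{4K-4}\,h_{ij}\,(U_1h'+|z|^2U\,Rh')\,d\mu,$$

where the polynomial $U_1$ is defined by $R(|z|^{4K-2}U)=|z|^{4K-4}U_1$.

In both cases, the factor containing $h_{ij}$ still has only degrees at least $L/5$. By (a) and (b), its $\|\cdot\|_{\xi,K-1}$ norm times the $\|\cdot\|_{\xi',K-1}$ norm of the factor containing $h'$ is at most $C_Km\|h\|_{\xi,K}\|h'\|_{\xi',K}$. The induction hypothesis completes the proof. □
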